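# How to Bound the Cost of Returning to Expert States in One Rollout

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue et al. (2024) justify their offline imitation learning method ILID with a suboptimality bound for a policy that uses supplementary transitions to return to expert demonstrations. We prove this bound in a few lines by following a single episode. The square root in the bound arises from the fact that an intersection of two events is no more likely than either event. The argument uses no auxiliary value function, empirical transition kernel, independence between datasets, Cauchy–Schwarz inequality or Jensen inequality. It keeps the original constants, allows any dependence between the datasets, and improves the horizon-free rate in the number $n_e$ of demonstrations from $n_e^{-1/2}$ to $n_e^{-1}$.

## 1. Introduction

In offline Imitation Learning (IL), an agent learns from recorded behavior, without rewards or further interaction. Under deterministic dynamics, Behavior Cloning (BC) reproduces a deterministic expert exactly from every demonstrated initial state. From any other initial state, it may lose the reward of a whole episode. Yue et al. (2024) reduce this loss by also imitating non-expert actions that lead back to the demonstrations. Their main result (Theorem 4.2 there) bounds the expected suboptimality by

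$$
H\epsilon_o+(\delta+1)\sqrt{\epsilon_e(1-\epsilon_s)},
$$

where $H$ is the horizon, $\delta$ is the spread of expert returns, and $\epsilon_o,\epsilon_e,\epsilon_s$ are missing masses.

The original proof reaches this expression through about thirty displayed steps with nested expectations. This raises a question: *how much of that calculation does the bound need?* We place the datasets and one test episode on a common probability space, and find that almost none of it is needed. The contributions are as follows.

- We give a short, self-contained proof of the theorem with the same constants and no independence assumption on the data.
- We deduce that $O((\delta+1)|\mathcal S|/\varepsilon)$ demonstrations suffice for accuracy $\varepsilon$, given enough supplementary data.
- We show that the bound can hold with equality. We also make explicit a tie-breaking convention that the original proof uses, and show that no stationary convention can replace it.

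## 2. Related Work

BC goes back to Pomerleau (1988), and its compounding errors were analyzed by Ross and Bagnell (2010). Rajaraman et al. (2020) control its tabular suboptimality through the missing mass of the demonstrations. For deterministic dynamics, Xu et al. (2021) obtain the sample complexity $O(|\mathcal S|H/\varepsilon)$. Both the exact replay of a demonstration and the missing-mass estimate in Appendix A.1 belong to this line of work.

Li et al. (2023) study IL with supplementary data and show that, in the tabular case, importance-weighted cloning coincides with BC. Cideron et al. (2023) use a planner to steer the agent back to demonstrated states.

The closest work is Yue et al. (2024), whose Appendix C.1 contains the only earlier proof of the theorem that we know. The division of initial states into three classes is theirs, as is the observation that a one-step detour costs at most $\delta+1$. The first inequality of Theorem 4.1 below is also implicit in an intermediate line of their proof. We contribute the derivation along a single episode and the replacement of their factorization and second-moment argument by two inclusions of events. None of their results is assumed.

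## 3. Background and Challenge

**Episodic Markov decision process.** Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. Let $T:\mathcal S\times\mathcal A\to\mathcal S$ be a deterministic transition map, $R:\mathcal S\times\mathcal A\to[0,1]$ a reward function, $H$ the horizon, and $\mu$ the initial distribution. For a policy $\pi$, write

$$
V^\pi(s)=\mathbb E_\pi\Big[\sum_{h=1}^H R(s_h,a_h)\,\Big|\,s_1=s\Big],
\qquad V^\pi=\mathbb E_{s\sim\mu}[V^\pi(s)].
$$

The expert $\pi_e$ is stationary and deterministic. Yue et al. also assume that it is optimal, which we do not need. Set

$$
\delta=\max\{V^{\pi_e}(s)-V^{\pi_e}(s') : \mu(s)>0,\ \mu(s')>0\}.
$$

**Datasets.** The expert dataset $\mathcal D_e$ consists of $n_e$ trajectories of $\pi_e$, each of length $H$ and started from $\mu$. Let $\mathcal S(\mathcal D_e)$ be the set of states they visit and $\mathcal S_1(\mathcal D_e)$ the set of their starting states.

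The supplementary dataset $\mathcal D_s$ consists of $n_s$ transitions $(s,a,s')$ with $s\sim\mu$ and $s'=T(s,a)\in\mathcal S_1(\mathcal D_e)$. Let $\mathcal S_1(\mathcal D_s)$ be the set of their starting states. The joint law of the data is otherwise arbitrary.

For a fresh state $s_1\sim\mu$, the missing masses are the following probabilities, taken over both $s_1$ and the data:

$$
\epsilon_e=\Pr\big(s_1\notin\mathcal S_1(\mathcal D_e)\big),\qquad
\epsilon_s=\Pr\big(s_1\notin\mathcal S_1(\mathcal D_s)\big),
$$

$$
\epsilon_o=\Pr\big(s_1\notin\mathcal S_1(\mathcal D_e)\cup\mathcal S_1(\mathcal D_s)\big).
$$

**The policy.** The policy $\tilde\pi$ of Yue et al. (2024, Eq. (5)) has two rules, and acts uniformly at random where neither applies.

- *Recovery.* At $s\in\mathcal S_1(\mathcal D_s)\setminus\mathcal S_1(\mathcal D_e)$, draw an action according to its empirical frequency at $s$ in $\mathcal D_s$.
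- *Imitation.* At $s\in\mathcal S(\mathcal D_e)$, play the expert action.

The rules can conflict at a state that a demonstration visits after its first step, and the original formula does not say which prevails. The original proof applies recovery at step 1 and imitation at later steps, and we do the same. Whenever there is no conflict, this is exactly the stationary policy given by the formula. Proposition 5.2 shows that the theorem would be false under every stationary resolution of conflicts.

**Challenge.** The original proof treats the recovered initial states in two stages. It first rewrites their expected value using an $(H-1)$-step value function and an empirical transition kernel, which requires a counting identity. It then estimates their probability by exchanging expectations, factorizing by independence, and applying the Cauchy–Schwarz and Jensen inequalities. The factorization needs an assumption on the sampling, since $\mathcal D_s$ is defined in terms of $\mathcal D_e$. Our aim is to avoid both calculations.

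## 4. Suboptimality from a Single Rollout

This section states the theorem, proves it in full, and derives the sample complexity.

**Theorem 4.1.** *In every finite episodic MDP with deterministic transitions,*

$$
V^{\pi_e}-\mathbb E[V^{\tilde\pi}]
\;\le\; H\epsilon_o+(\delta+1)(\epsilon_e-\epsilon_o)
\;\le\; H\epsilon_o+(\delta+1)\sqrt{\epsilon_e(1-\epsilon_s)}. \tag{1}
$$

*Proof.* Draw the data, draw a fresh $s_1\sim\mu$, and run $\tilde\pi$ for one episode. Let $G$ be its total reward. The left side of (1) is the mean of $L=V^{\pi_e}(s_1)-G$. Consider the events $A=\{s_1\in\mathcal S_1(\mathcal D_e)\}$ and $B=\{s_1\in\mathcal S_1(\mathcal D_s)\}$.

- On $A$, the agent replays a demonstration, because $T$ and $\pi_e$ are deterministic. So $L=0$.
- On $B\setminus A$, its first action leads to the start $s_2$ of a demonstration, and it then replays all but the last step of that demonstration. Rewards lie in $[0,1]$, so $G\ge V^{\pi_e}(s_2)-1$ and $L\le\delta+1$.
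- On the remaining event, which has probability $\epsilon_o$, we have $L\le H$.

Hence $\mathbb E[L]\le H\epsilon_o+(\delta+1)p$, where $p=\Pr(B\setminus A)=\epsilon_e-\epsilon_o$. Finally, $p\le\Pr(A^c)=\epsilon_e$ and $p\le\Pr(B)=1-\epsilon_s$, so $p^2\le\epsilon_e(1-\epsilon_s)$. $\square$

The outer inequality in (1) is Theorem 4.2 of Yue et al. The middle expression gives a faster rate.

**Corollary 4.2.** *Suppose that $n_e\ge1$ and that the $n_e+n_s$ starting states in the data are independent draws from $\mu$. Then*

$$
V^{\pi_e}-\mathbb E[V^{\tilde\pi}]
\le \frac{|\mathcal S|H}{e(n_e+n_s)}+(\delta+1)\min\Big\{1,\frac{|\mathcal S|}{e\,n_e}\Big\}. \tag{2}
$$

*In particular, the expected suboptimality is at most $\varepsilon$ when $n_s\ge|\mathcal S|H/\varepsilon$ and $n_e\ge(\delta+1)|\mathcal S|/\varepsilon$.*

*Sketch of proof.* The expected missing mass of $n$ independent draws is at most $|\mathcal S|/(en)$. Insert this into the first inequality of (1). Appendix A.1 gives the details. $\square$

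*Remark 4.3.* Since $\min\{1,x\}\le\sqrt x$, inequality (2) implies the bound in Corollary 4.3 of Yue et al., whose second term is $(\delta+1)\sqrt{|\mathcal S|/(en_e)}$. For bounded $\delta$, their demonstration requirement $O(\min\{|\mathcal S|/\varepsilon^2,\,|\mathcal S|H/\varepsilon\})$ improves to $O(|\mathcal S|/\varepsilon)$.

## 5. Examples

This section answers two questions: **1)** Can the bound be attained, and can dependence between the datasets matter? **2)** Could conflicts between the two rules be resolved by a stationary policy? Neither answer is used in the proof of Theorem 4.1.

**Equality and dependent data.** One small MDP settles the first question.

*Example 5.1.* Take states $x,y,z$, let $\mu$ be uniform on $\{x,y\}$, and let $H\ge2$. Action $f$ leads from every state to $z$ with reward 1. Action $j$ swaps $x$ and $y$, fixes $z$, and has reward 0. The expert always plays $f$, so it is optimal and $\delta=0$.

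Let $n_e=n_s=1$. Exactly one transition enters the start of the demonstration, so $\mathcal D_s$ consists of that transition. It begins at the other initial state, whose marginal law is $\mu$. Thus $\epsilon_o=0$ and $\epsilon_e=\epsilon_s=1/2$.

The policy loses 0 from the demonstrated start and 1 from the other start. All three expressions in (1) therefore equal $1/2$. Factorizing as if the datasets were independent would give $\Pr(B\setminus A)=1/4$, whereas the true value is $1/2$.

**Stationary tie-breaking.** The answer to the second question is negative, even when the starting states are independent.

**Proposition 5.2.** *For every even $H\ge18$, there is an instance with an optimal expert and independent starting states such that:*

1. *the right side of (1) is less than 1;*
2. *every data-dependent stationary policy that agrees with $\tilde\pi$ at all states without a conflict has expected suboptimality at least $(H-1)/16>1$.*

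*Sketch of proof.* Place one initial state halfway along the demonstration that starts from the other. An agent that passes through this state should continue, while an agent that starts there should recover. A stationary policy cannot distinguish the two situations. Appendix A.2 gives the construction and the calculation. $\square$

## 6. Conclusion and Future Work

The bound of Yue et al. follows from the three possible outcomes of one episode and two inclusions of events. The same argument covers dependent datasets and yields a $1/n_e$ rate. Like the original theorem, it concerns an idealized tabular policy with deterministic dynamics, and it gives no guarantee for the neural implementation of ILID. Stochastic dynamics would require a further idea, since a demonstration can then no longer be replayed exactly.

## References

Cideron, G., Tabanpour, B., Curi, S., Girgin, S., Hussenot, L., Dulac-Arnold, G., Geist, M., Pietquin, O., and Dadashi, R. Get back here: Robust imitation by return-to-distribution planning. arXiv:2305.01400, 2023.

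Li, Z., Xu, T., Yu, Y., and Luo, Z.-Q. Theoretical analysis of offline imitation with supplementary dataset. arXiv:2301.11687, 2023.

Pomerleau, D. A. ALVINN: An autonomous land vehicle in a neural network. In *Advances in Neural Information Processing Systems*, volume 1, 1988.

Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. In *Advances in Neural Information Processing Systems*, volume 33, 2020. arXiv:2009.05990.

Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. In *International Conference on Artificial Intelligence and Statistics*, 2010.

Xu, T., Li, Z., Yu, Y., and Luo, Z.-Q. On generalization of adversarial imitation learning and beyond. arXiv:2106.10424, 2021.

Yue, S., Liu, J., Hua, X., Ren, J., Lin, S., Zhang, J., and Zhang, Y. How to leverage diverse demonstrations in offline imitation learning. In *International Conference on Machine Learning*, PMLR 235:58037–58067, 2024. arXiv:2405.17476.

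## A. Detailed Proofs

### A.1. Proof of Corollary 4.2

Since $1-x\le e^{-x}$ and $te^{-t}\le1/e$, the expected missing mass of $n\ge1$ independent draws from $\mu$ satisfies

$$
\sum_s\mu(s)(1-\mu(s))^n\le\sum_s\mu(s)e^{-n\mu(s)}\le\frac{|\mathcal S|}{en}.
$$

Consequently,

$$
\epsilon_o\le\frac{|\mathcal S|}{e(n_e+n_s)},\qquad
\epsilon_e-\epsilon_o\le\epsilon_e\le\min\Big\{1,\frac{|\mathcal S|}{e\,n_e}\Big\}.
$$

The first inequality of (1) now gives (2). For the stated sample sizes, each term on the right of (2) is at most $\varepsilon/e$, so their sum is less than $\varepsilon$. $\square$

### A.2. Proof of Proposition 5.2

**The MDP.** Write $H=2m$. The states are $0,1,\dots,3m$, and $\mu$ is uniform on $\{0,m\}$. State $3m$ is absorbing with reward 0. There are three actions, $f$, $j_0$ and $j_m$.

- At a state $i<3m$, action $f$ leads to $i+1$. Its reward is 1 if $m\le i<2m$, and $1/2$ otherwise.
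- For $k\in\{0,m\}$, action $j_k$ has reward 0. It leads from $0$ or $m$ to $k$, and from every other state to $3m$.

Above state $m$, every action increases the state until absorption. Each of the $m$ transitions with reward 1 can therefore be used at most once, and no episode earns more than $3m/2$. The expert always plays $f$ and earns exactly $3m/2$ from both initial states. Hence it is optimal, $\delta=0$, and the loss $3m/2-G$ is nonnegative in every episode.

**The data.** Take one demonstration, with starting state $k\sim\mu$. Take $H$ supplementary transitions, each starting at an independent draw from $\mu$ and using action $j_k$. Then $\epsilon_e=1/2$ and $\epsilon_o=2^{-(H+1)}$. The right side of (1) is at most

$$
H2^{-(H+1)}+2^{-1/2}\le\tfrac14+2^{-1/2}<1.
$$

**The loss of a stationary policy.** Fix any data with $k=0$. Then $\mathcal S(\mathcal D_e)=\{0,\dots,2m-1\}$, and the only possible conflict is at $m$. A policy $\pi$ as in the proposition plays $f$ at the other demonstrated states and acts uniformly at all states $i\ge2m$.

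Generate its successive actions at $m$ from an infinite independent sequence with law $\pi(\cdot\mid m)$. Let $C$ be the event that this sequence has an entry other than $j_m$ and that the first such entry is $f$. Put $q=\Pr(C)$.

*Start at $0$.* The agent reaches $m$ after $m$ actions. On $C^c$, it either stays there or returns to $0$ with fewer than $m$ actions left. In both cases it never receives reward 1, so $G\le H/2=m$. Its expected loss is at least $(1-q)m/2$.

*Start at $m$.* On $C$, the agent never visits a state below $m$, and it earns at most $m$ at states $m,\dots,2m-1$. From state $2m$ onward, it earns $1/2$ per step only while its uniform choices keep selecting $f$. Thus

$$
\mathbb E[G\,\mathbf 1_C]\le q\Big(m+\frac12\sum_{t\ge1}3^{-t}\Big)=q\Big(m+\frac14\Big).
$$

Its expected loss is at least $q(m/2-1/4)$.

Averaging over the two starts, the suboptimality for these data is at least

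$$
\frac12\Big[(1-q)\frac m2+q\Big(\frac m2-\frac14\Big)\Big]\ge\frac{H-1}{8}.
$$

The event $k=0$ has probability $1/2$, and losses are nonnegative when $k=m$. The expected suboptimality is therefore at least $(H-1)/16$. $\square$
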